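# Only the index survives the classical homotopy in dimension at least three—if you twist your eyes first

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical homotopy joins a vector field with a globally asymptotically stable (GAS) origin to $-x$, through multiples of the fields $\varphi^t-\mathrm{id}$. Jongeneel asked what happens to stability along it. We answer this on $\mathbb R^n$ for $n\ge3$. Starting from a linear sink in suitable smooth coordinates, the homotopy passes through any prescribed smooth phase portrait whose only equilibrium is a hyperbolic sink. If the coordinates need only be continuous at the origin, it passes through any smooth phase portrait on $\mathbb R^n\setminus\{0\}$ that has no equilibria and index $(-1)^n$. The possible sets of stable parameters are exactly the $G_\delta$ sets containing both endpoints. Finally, no rotation-equivariant formula that uses only the forward trajectory through each point preserves stability.

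## 1 Introduction

Let $0\in\mathbb R^n$ be GAS under a vector field $X$ with semiflow $\varphi$. The index theorem of Krasnosel'skiĭ and Zabreĭko [KZ84, Sec. 52], which underlies the classical obstructions to feedback stabilization, is commonly proved with the homotopy

$$H(s,x):=\begin{cases}X(x)&s=0,\\ \frac1s\big(\varphi^{s/(1-s)}(x)-x\big)&0<s<1,\\ -x&s=1,\end{cases}\tag{1.1}$$

see [Son98, Thm. 21] and [Cor07, p. 291]. No new equilibria appear along (1.1). Jongeneel observed that stability is also preserved when $X$ is scalar or linear, and posed the general case as Open problem 1 of [Jon26a].

**Question:** *What can be said about the stability of $\dot x=H(s,x)$ for $0<s<1$?*

We determine which systems occur, at which parameters they are stable, and whether a similar formula could do better. Let $n\ge 3$.

1. **Phase portraits (Theorem 3.5).** Fix $s\in(0,1)$ and work up to changes of coordinates and of time. If $X$ ranges over smooth GAS fields with $DX(0)$ Hurwitz, then $H(s,\cdot)$ ranges over *all* smooth fields whose only zero is a hyperbolic sink at $0$. If $\varphi$ ranges over the flows $T e^{-t}T^{-1}$, with $T$ a homeomorphism that fixes $0$ and is a diffeomorphism elsewhere, then $H(s,\cdot)$ ranges over *all* nowhere-zero smooth fields on $\mathbb R^n\setminus\{0\}$ of index $(-1)^n$.
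2. **Parameters (Theorem 4.1).** For smooth $X$, the sets of $s$ at which $0$ is GAS are exactly the $G_\delta$ subsets of $[0,1]$ containing $0$ and $1$.
3. **Other formulas (Theorem 5.1).** Every rotation-equivariant homotopy from $X$ to $-x$ whose value at a point depends only on the forward trajectory of that point destroys the stability of some smooth $X$.

The coordinate changes $T$ in the first item are of the kind used by Grüne, Sontag and Wirth [GSW99] to turn asymptotic into exponential stability. Applied before (1.1), they leave the index as the only constraint. In even dimensions, the homotopy can then pass through a global source.

### 1.1 Related work

Stability-preserving homotopies do exist. They were constructed for fields with a convex Lyapunov function in [JS24], and on the level of semiflows in [Jon26a], see also [KS25]. Kvalheim [Kva25] proved that the space of smooth GAS fields is path-connected for $n\ne4,5$. He also proved that its hyperbolic part is weakly contractible for all $n$, see also [Jon26b]. In [Kva25, Sec. 6] he adapts (1.1) to contract the GAS fields inside the fields with a single zero. Theorem 3.5 describes which members of that larger class (1.1) visits. We know of no earlier result on the Question beyond the two cases in [Jon26a, Sec. 2].

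Our proof combines several known techniques. Proposition 3.1 uses Gromov's convex integration [Gro86], and its first step is a case of his loop lemma. Intercepting orbits with disjoint flow boxes goes back to Wilson [Wil66]. The drift in Proposition 3.3 is a deterministic form of the Itô–Stratonovich correction [WZ65], which we extract with a perturbed test function as in [Kus84].

A single counterexample is easy to give.

**Example 1.1 (Finite escape time).** Write the linear sink $\dot x=-x+u$, $\dot u=-u$ in the coordinates $(x,y)=(x,u+x^2)$, and form $\varphi^t-\mathrm{id}$ in those coordinates. Put $a=1-e^{-t}$, $b=te^{-t}$ and $v=-ax+bu$. The resulting system is $\dot x=v$, $\dot y=-au+2xv+v^2$, that is,
$$\dot x=v,\qquad \dot v=-a^2x-2av+bv^2 .$$
On $\{0\le x\le v,\ v\ge6/b\}$ we have $\dot v\ge bv^2/2>\dot x>0$. Solutions stay in this set and blow up. Thus $0$ fails to be GAS for every $s\in(0,1)$. ∘

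**Notation.** Smooth means $C^\infty$, and $M:=\mathbb R^n\setminus\{0\}$. We write $YV=dV(Y)$ and $Z_t:=\varphi^t-\mathrm{id}$. For $0<s<1$, formula (1.1) makes sense for any semiflow. The *index* of a nowhere-zero field $Y$ on $M$ is the degree of $Y/|Y|$ on $\mathbb S^{n-1}$. We say that $X$ is *nowhere opposite* to $Y$ if $X(x)\notin\mathbb R_{\le0}Y(x)$ for all $x\in M$.

A *twist* is a homeomorphism of $\mathbb R^n$ that restricts to a diffeomorphism of $M$. A diffeomorphism of $M$ extends to a twist unless it exchanges the two ends of $M$. Fields $Y,Z$ on $M$ are *equivalent* if $Z=h\,g_*Y$ for a twist $g$ and a smooth $h:M\to(0,\infty)$. Fields on $\mathbb R^n$ are *smoothly equivalent* if this holds with $g$ a diffeomorphism of $\mathbb R^n$ fixing $0$ and $h$ smooth and positive on $\mathbb R^n$.

### 1.2 Tools

We use the following standard results. For the first three, see [Hir76, Ch. 5 and 8].

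- *Hopf's theorem.* For $n\ge2$, nowhere-zero fields on $M$ with the same index are homotopic through nowhere-zero fields.
- *Isotopy extension.* If an isotopy of proper embeddings into $M$ is stationary outside a compact set, then a compactly supported diffeomorphism of $M$ carries the first embedding to the last.
- *The disc theorem.* Let $O\subset\mathbb R^n$ be open and connected, and let $D\subset O$ be a smoothly embedded closed $n$-ball. Every orientation-preserving embedding $D\to O$ extends to a compactly supported diffeomorphism of $O$.
- *Sternberg's theorem* [Ste57]. Let $f$ be a smooth germ fixing $0$ whose eigenvalues satisfy $0<|\mu_i|<1$. If $\mu_i\ne\prod_j\mu_j^{m_j}$ for all $i$ and all integers $m_j\ge0$ with $\sum m_j\ge2$, then $f$ is smoothly conjugate to $Df(0)$ near $0$.

A *height function* is a smooth submersion $V:M\to\mathbb R$ that tends to $-\infty$ at $0$ and to $+\infty$ at infinity, and whose level sets are diffeomorphic to $\mathbb S^{n-1}$. An example is $\log|x|$. By Ehresmann's fibration theorem, $V$ is the second coordinate of a diffeomorphism $M\to\mathbb S^{n-1}\times\mathbb R$. The same theorem, applied with a parameter, gives the following.

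**(H)** If $V$ is a height function, $u$ is smooth and bounded, and $V+\tau u$ is a submersion for all $\tau\in[0,1]$, then $V+u$ is a height function.

## 2 Further comments on the homotopy

We first record what (1.1) preserves. Let $0$ be GAS under a continuous semiflow $\varphi$, and let $t>0$. Then $\varphi^t$ has no fixed point in $M$. Moreover, $Z_t\to-x$ uniformly on $\mathbb S^{n-1}$ as $t\to\infty$. Hence $Z_t$ has index $(-1)^n$. If a smooth field $X$ generates $\varphi$ on $M$, then $Z_t/t\to X$ as $t\to0$, so $X$ has this index too.

In particular, $g_*(-x)$ has index $(-1)^n$ for every twist $g$. By Hopf's theorem, having index $(-1)^n$ is therefore invariant under equivalence.

If $X$ is smooth and $DX(0)$ is Hurwitz, then so is $DZ_t(0)=e^{tDX(0)}-I$. If $X$ has a convex, proper, strict $C^1$ Lyapunov function $V$, then
$$Z_tV(x)\le V(\varphi^t(x))-V(x)\tag{2.1}$$
shows that $0$ is GAS throughout (1.1). This covers the scalar and linear cases. Without hyperbolicity or convexity, even local stability can be lost.

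**Example 2.1 (A polynomial system that turns into a repeller).** Let $P=x^4/4+u^2/2$ and $m=x^4+x^2u+u^2$, and consider
$$\dot x=mu,\qquad\dot u=-mx^3-P^3u .$$
Here $\dot P=-P^3u^2$, so $0$ is GAS by LaSalle's principle. Form $Z_t$ in the coordinates $(x,u+cx^2)$. In the coordinates $(x,u)$ it reads $(\Delta x,\Delta u+c(\Delta x)^2)$, where $\Delta$ denotes the increment over time $t$.

With $\rho=P^{1/4}$ we have $\Delta x=tmu+O(\rho^{11})$, $\Delta u=-tmx^3+O(\rho^{12})$ and $\Delta P=O(\rho^{16})$. Taylor expansion of $\Delta P$ gives
$$Z_tP=t^2m^2\big(cu^3-\tfrac12(3x^2u^2+x^6)\big)+O(\rho^{16}).$$
Put $(x,u)=(\rho C(\vartheta),\rho^2S(\vartheta))$, where $(C,S)$ is a periodic solution of $C'=S$, $S'=-C^3$ on $\{P=1\}$. Along $Z_t$ we have $\dot\vartheta=t\rho^5m(C,S)+O(\rho^{10})$, so
$$\frac{d\rho}{d\vartheta}=\tfrac14t\rho^6\,m(C,S)\big(cS^3-\tfrac12(3C^2S^2+C^6)\big)+O(\rho^8).$$
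Over one period, $\int m(C,S)S^3=\int C^2S^4>0$. Hence one sufficiently large $c$ makes $0$ a repeller of $H(s,\cdot)$ for every $s\in(0,1)$. ∘

## 3 Phase portraits along the homotopy

We read $Z=\varphi^t-\mathrm{id}$ backwards: $\varphi^t$ is the explicit Euler map of $Z$. Given $Y$, we look for coordinates and a step size in which its Euler map is a GAS diffeomorphism, and then embed that map in a flow. Since $Y$ is only ever replaced by equivalent fields, its phase portrait is realized exactly.

The index and the assumption $n\ge3$ are needed only for the first proposition.

**Proposition 3.1 (Avoiding one direction).** *Let $n\ge3$, and let $Y_\tau$, $\tau\in[0,1]$, be a smooth homotopy of nowhere-zero fields on $M$ with $\langle Y_0(x),x\rangle<0$. Then there is a twist $g$ such that $g_*(-x)$ is nowhere opposite to $Y_1$. If the homotopy is stationary near $0$, we can take $g=\mathrm{id}$ near $0$.*

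*Proof.* We construct loops with prescribed means, use them to follow a local change of $Y_\tau$, and then split the homotopy into local changes.

(i) Let $F$ be a Euclidean space of dimension at least $2$, and let $O\subset\mathbb R^n$ be open. Let $b,b':O\to F$ be smooth, with $b$ nowhere zero and $b=b'$ off a compact set. We claim that there is a smooth $c:O\times\mathbb R/\mathbb Z\to F\setminus\{0\}$ with $\int c(p,\sigma)\,d\sigma=b'(p)$, and with $c(p,\cdot)\equiv b'(p)$ off a compact set.

Choose a smooth path $R:[0,1]\to SO(F)$ starting at $I$, so dense that the vectors $R(u)v$ positively span $F$ for every $v\neq0$. Choose a smooth surjection $\kappa:\mathbb R/\mathbb Z\to[0,1]$ whose support has measure less than $1/2$. Then $A_\tau:=\int R(\tau\kappa(\sigma))\,d\sigma$ satisfies $\|A_\tau-I\|<1$. Thus $\Lambda_\tau(\sigma):=R(\tau\kappa(\sigma))A_\tau^{-1}$ is invertible and has mean $I$, and $\Lambda_0\equiv I$.

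Consider the equation
$$\int\rho(p,\sigma)\Lambda_1(\sigma)b(p)\,d\sigma=b'(p)-b(p).$$
For fixed $p$, the values of the left side at strictly positive smooth $\rho$ form a dense convex cone, hence all of $F$. By surjectivity, a positive solution extends smoothly to nearby $p$. Off the support of $b'-b$ we may use $\rho=0$. A partition of unity now gives a smooth, compactly supported solution $\rho\ge0$. Let $\chi:O\to[0,1]$ be smooth, compactly supported, and equal to $1$ wherever $\rho(p,\cdot)\not\equiv0$. Then $c:=(1+\rho)\Lambda_{\chi(p)}b$ proves the claim.

(ii) Let $X$ be nowhere opposite to $Y$. Let $Y'=Y$ off a compact subset of an open ball $B$ with $\overline B\subset M$. Suppose that $\langle Y,e\rangle<0$ and $\langle Y',e\rangle<0$ on $\overline B$ for some unit vector $e$. We find a diffeomorphism $g$, supported in $B$, with $g_*X$ nowhere opposite to $Y'$.

Put $a=\langle X,e\rangle$, $O=B\cap\{a>0\}$, $F=e^\perp$ and
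$$b=X-\frac{a}{\langle Y,e\rangle}Y,\qquad b'=X-\frac{a}{\langle Y',e\rangle}Y' .$$
By hypothesis, $b\ne0$ on $O$. Where $a=0$ we have $b=b'=X\ne0$. So we can interpolate $b$ to $b'$ where $a$ is small, without creating zeros. After this, $b=b'$ off a compact subset of $O$, and (i) provides $c$. Define
$$\Gamma(p,\sigma)=\frac1{a(p)}\int_0^\sigma\big(c(p,\sigma')-b'(p)\big)\,d\sigma',\qquad g(p)=p+\frac1N\Gamma\big(p,N\langle p,e\rangle\big),$$
where the periodic function $\Gamma$ is extended by zero for $p\notin O$.

For large $N$, the map $g$ preserves each hyperplane parallel to $F$ and is $C^1$-close to the identity on it. Hence $g$ is a diffeomorphism. On $O$,
$$Dg(p)X(p)=\frac{a}{\langle Y',e\rangle}Y'(p)+c\big(p,N\langle p,e\rangle\big)+O(1/N).$$
Since $c\in F\setminus\{0\}$ and $Y'\notin F$, compactness shows that for large $N$ this vector is not parallel to $Y'(g(p))$ at any $p\in O$. On $B\setminus O$, the field $X\ne0$ is not opposite to $Y'$ because $a\le0$. Outside $B$ nothing has changed.

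(iii) Suppose that a homotopy $Y'_\tau$ is stationary off a compact subset $K$ of an open annulus. Cover $K$ by small balls $B_1,\dots,B_l$ in the annulus. Choose smooth $\rho_j\ge0$, compactly supported in $B_j$, whose sum is at most $1$ and equals $1$ on $K$. For small balls and large $k$, consecutive fields in the list
$$Y'_{(i+\rho_1+\dots+\rho_j)/k},\qquad 0\le i<k,\quad 0\le j\le l,$$
ordered lexicographically, are equal or related as in (ii). So we can follow this homotopy by a diffeomorphism supported in the annulus.

Finally, choose a smooth $\rho:M\to[0,1]$, periodic in $\log|x|$, such that the supports of $\rho$ and $1-\rho$ are each a locally finite disjoint union of compact annuli. The field $-x$ is nowhere opposite to $Y_0$. Follow first $Y_{\tau\rho}$ and then $Y_{\rho+\tau(1-\rho)}$, working in each annulus separately and doing nothing where the homotopy is stationary. ∎

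A *gate* for a pair $(Y,V)$ is a compact set $Q\subset M$ that is a product of intervals in some chart $(\theta,y_1,\dots,y_{n-1})$, such that $Y=\partial_\theta$ and $\partial V/\partial y_1>0$ on $Q$. The next result confines all growth of a height function to disjoint gates.

**Proposition 3.2 (Gates).** *Let $n\ge2$, let $Y$ be a nowhere-zero smooth field on $M$, and let $V_0$ be a height function. Suppose that a smooth field $X$ with $XV_0<0$ is nowhere opposite to $Y$. Then, after multiplying $Y$ by a positive function, there are a height function $V$ and a locally finite family of pairwise disjoint gates such that $YV<0$ outside their interiors. If $YV_0<0$ near $0$, then near $0$ there are no gates, $Y$ is unchanged and $V=V_0$.*

*Proof.* We cover the closed set $K:=\{YV_0\ge0\}$ by cubes, place thin gates in each cube, and add sawtooth functions to $V_0$. Below, $C$ denotes constants depending only on $n$. We take $\delta>0$ small in terms of $n$, and then $\eta>0$ much smaller than $\delta^2$.

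(i) Rescale $Y$ so that $YV_0\le1$. If $YV_0<0$ near $0$, no rescaling is needed there. Put $E=X/XV_0$, so that $EV_0=1$. On $K$ the fields $Y$ and $E$ are linearly independent, since $X=cY$ would force $c<0$. Choose a Riemannian metric $\mathsf g$ on $M$ for which they are orthonormal along $K$.

For $p\in K$, take a chart $(\theta_p,y_p)$ centred at $p$ with $Y=\partial_{\theta_p}$, whose coordinate frame at $p$ is orthonormal with $\partial_{y_{p,1}}=E(p)$. On a small coordinate cube, contained in $\{|x-p|<|p|/2\}$, the $\mathsf g$-lengths and coordinate lengths agree up to a factor $2$, and
$$|d\theta_p-\mathsf g(Y,\cdot)|_{\mathsf g}\le\eta,\qquad\partial V_0/\partial y_{p,1}\ge\tfrac12 .\tag{3.1}$$
The size of this cube can be bounded below on compact subsets of $K$. Hence there is a function $r:M\to(0,1]$, with $\mathsf g$-Lipschitz constant $1/(100n)$, such that the cube of half-width $100n\,r(p)$ has these properties.

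Take a maximal set of points $p_i\in K$ with $d_{\mathsf g}(p_i,p_j)\ge\frac12\min(r_i,r_j)$ for $i\neq j$, where $r_i=r(p_i)$. Let $P_i(a)$ be the cube of half-width $ar_i$ in the chart $(\theta_i,y_i)$ at $p_i$. By maximality, the $P_i(1)$ cover $K$. By separation, the $P_i(3)$ are locally finite. Call $i$ and $j$ *neighbours* if $P_i(3)$ meets $P_j(3)$. In that case $r_j/r_i\in[\frac12,2]$ and $P_j(3)\subset P_i(100n)$. A volume count shows that each $i$ has at most $C$ neighbours.

(ii) The gates of index $i$ will be the boxes
$$\{|\theta_i-c|\le\eta r_i,\ y_i\in[-2r_i,2r_i]^{n-1}\},\qquad c\in(c_i+\delta r_i\mathbb Z)\cap[-2r_i,2r_i].$$
We choose the offsets $c_i$ inductively. The neighbours $j<i$ have at most $C/\delta$ gates in total. On each of these, $|d\theta_i-d\theta_j|_{\mathsf g}\le2\eta$, so $\theta_i$ ranges over an interval of length at most $C\eta r_i$. They therefore exclude a set of offsets in $\mathbb R/\delta r_i\mathbb Z$ of measure at most $C\eta r_i/\delta<\delta r_i$. Thus all the boxes can be made disjoint.

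(iii) Choose a smooth sawtooth $S_i$, supported in $(-2r_i,2r_i)$, with $|S_i|\le3\delta r_i$. Outside the intervals $|\theta-c|<\eta r_i$ we require $-2\le S_i'(\theta)\le0$, with $S_i'(\theta)=-2$ if also $|\theta|\le r_i$. Choose a cutoff $\chi_i$ with values in $[0,1]$, supported in $(-2r_i,2r_i)^{n-1}$ and equal to $1$ on $[-r_i,r_i]^{n-1}$, with $|d\chi_i|\le C/r_i$. Set
$$V_\tau=V_0+\tau\sum_i\chi_i(y_i)S_i(\theta_i),\qquad V=V_1 .$$
Outside the interiors of the boxes, $YV=YV_0+\sum\chi_iS_i'$ is at most $YV_0$, and at points of $K$ it is at most $-1$. So it is negative there.

Suppose that $x\in P_i(3)$ lies in no box of index $j\ne i$. We have $\partial\theta_i/\partial y_{i,1}=0$. For the other terms present at $x$, we have $|\chi_jS_j'|\le2$ and $|\partial\theta_j/\partial y_{i,1}|\le4\eta$. By (3.1),
$$\partial V_\tau/\partial y_{i,1}(x)\ge\tfrac12-C(\delta+\eta)>0\qquad(0\le\tau\le1).$$
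Hence the boxes are gates. Since they are disjoint, this estimate applies, for some $i$, at every point of $\bigcup_jP_j(3)$. By (H), $V$ is a height function. ∎

The main step is to make the Euler map decrease a height function inside the gates as well. There we let the orbits of $Y$ oscillate rapidly. The oscillation comes from a change of coordinates, so the phase portrait is unaffected. The Euler map, however, accumulates a sideways drift.

**Proposition 3.3 (Stabilization by Euler's method).** *Let $Y$, $V$ and the gates be as in the conclusion of Proposition 3.2. Then there are a field $Z$ equivalent to $Y$ and a height function $L$ such that $\mathrm{id}+\tau Z$ is a diffeomorphism of $M$ for all $\tau\in[0,1]$, and $L\circ(\mathrm{id}+Z)<L$.*

*Suppose also that $Y$ is smooth on $\mathbb R^n$, and that near $0$ there are no gates, $V=\log|x|$ and $\langle Y(x),x\rangle\le-c|x|^2$ with $c>0$. Then the equivalence can be taken smooth, with $Z=h_0Y$ near $0$ for any sufficiently small constant $h_0>0$.*

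*Proof.* In Steps (i)–(iii) we work in a single gate $Q$. In Step (iv) we choose the step size globally.

(i) On $\operatorname{int}Q$, reparametrize $y_1$ by a coordinate $z$ ranging over all of $\mathbb R$, such that $0<\partial_zV\le C_Q$. Since $YV<0$ on $\partial Q$, there are $m>0$ and a compact box $Q'\subset\operatorname{int}Q$ with $YV\le-m$ on $Q\setminus Q'$. Put
$$W=\chi(\theta,y_2,\dots,y_{n-1})\,w(z)\,\partial_z,\qquad A:=dV(DW\cdot W)=\chi^2ww'\,\partial_zV .$$
Here $\chi$ is a compactly supported cutoff with values in $[0,1]$ that equals $1$ on $Q'$. The smooth, compactly supported function $w\ge0$ first increases, with $ww'$ as large as we wish on $Q'$. It then decreases so slowly that $ww'\ge-m/C_Q$ everywhere. In this way we obtain
$$YV-\tfrac14A<0\quad\text{on }Q.\tag{3.2}$$

(ii) Choose $D\subset\operatorname{int}Q$ that is a smooth compact convex body in the coordinates $(\theta,z,y_2,\dots)$ and contains $\operatorname{supp}W$ in its interior. The coordinate map, followed by a suitable invertible affine map, is an orientation-preserving embedding $D\to\operatorname{int}Q$. Extend it by the disc theorem, and push all our data forward by this diffeomorphism.

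We may thus assume that, on $D$, the coordinates are affine functions of $x\in\mathbb R^n$. Both $DW\cdot W$ and Euler maps are invariant under affine changes of coordinates. Fix a compact $D'$ with $\operatorname{supp}W\subset\operatorname{int}D'$ and $D'\subset\operatorname{int}D$.

(iii) Let $\Phi$ be the flow of $W$, which preserves $\theta$. For small $\lambda>0$ and $p\in D$, put
$$\sigma=\theta(p)/\lambda^4,\qquad a=\lambda\sin\sigma,\qquad g(p)=\Phi^{a}(p).$$
Extended by the identity, $g$ is a diffeomorphism supported in $\operatorname{supp}W$, with inverse $p\mapsto\Phi^{-a}(p)$. On $D$, let $Z=\lambda^6g_*Y$ and $f=\mathrm{id}+Z$. At $x=g(p)$,
$$Z(x)=\lambda^3\cos\sigma\,W(x)+\lambda^6D\Phi^a(p)Y.\tag{3.3}$$

All estimates below are uniform for $p\in D'$. The map $f$ increases $\theta$ by exactly $\lambda^6$. So it increases $\sigma$ by $\lambda^2$, and $a$ by
$$d=\lambda^3\cos\sigma-\tfrac12\lambda^5\sin\sigma+O(\lambda^7).$$
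Since $\Phi^d(x)=x+d\,W(x)+\frac12d^2(DW\cdot W)(x)+O(\lambda^9)$, we get
$$f(x)-\Phi^d(x)=\tfrac12\lambda^5\sin\sigma\,W(x)+\lambda^6\big(Y-\tfrac12\cos^2\!\sigma\,(DW\cdot W)(x)\big)+O(\lambda^7).$$

Let $\hat f=g^{-1}fg$, so that $\hat f(p)=\Phi^{-a-d}(f(x))$. The map $\Phi^{-a-d}$ sends $\Phi^d(x)$ to $p$. Its derivative there is $I+O(\lambda)$ and sends $W(\Phi^d(x))=W(x)+O(\lambda^3)$ to $W(p)$. Therefore, with all fields evaluated at $p$,
$$\hat f(p)-p=\tfrac12\lambda^5\sin\sigma\,W+\lambda^6\big(Y-\tfrac12\cos^2\!\sigma\,DW\cdot W\big)+O(\lambda^7).$$

Now define
$$U=V+\tfrac12\lambda^3\cos\sigma\;WV+\tfrac18\lambda^4\sin2\sigma\;A .$$
Up to $O(\lambda^7)$, the increments of these three terms from $p$ to $\hat f(p)$ are
$$\tfrac12\lambda^5\sin\sigma\,WV+\lambda^6\big(YV-\tfrac12\cos^2\!\sigma\,A\big),\qquad-\tfrac12\lambda^5\sin\sigma\,WV,\qquad\tfrac14\lambda^6\cos2\sigma\,A .$$
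Adding them and using (3.2), we find for all small $\lambda$ that
$$U\circ\hat f-U=\lambda^6\big(YV-\tfrac14A\big)+O(\lambda^7)<0\quad\text{on }D'.\tag{3.4}$$

The difference $U-V$ is supported in $\operatorname{supp}W$, where $\partial_zV>0$. Both it and its $z$-derivative are $O(\lambda^3)$. So for small $\lambda$ we have $|U-V|\le1$, and each $V+\tau(U-V)$ is a submersion.

By (3.3), $Z$ has constant $\theta$-component. Both $Z$ and its derivative along the hyperplanes $\theta=\text{const}$ are $O(\lambda^3)$. So for small $\lambda$ we also have, on $D'$,
$$|Z(x)|\le|x|/2,\qquad\det(I+\tau DZ(x))>0\quad(0\le\tau\le1).\tag{3.5}$$

(iv) Do this in all gates, each with its own $\lambda=\lambda_Q$, and write $g$ and $U$ for the resulting global objects. By (H), $L:=U\circ g^{-1}$ is a height function. Put $Z=h\,g_*Y$, where $h>0$ equals $\lambda_Q^6$ on each gate $Q$.

Off the closed set $\bigcup\operatorname{supp}W$ we have $Z=hY$, $L=V$ and $YV<0$. Hence $L\circ f<L$ and (3.5) hold on $M\setminus\bigcup\operatorname{int}D'$, provided $h+|dh|$ lies below a suitable positive continuous function. On the sets $D'$ they hold by (3.4) and (3.5), provided each $\lambda_Q$ is small.

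These smallness conditions can be met together. Choose a locally finite family of compactly supported smooth functions $\rho_k\ge0$, with positive sum, each of which is constant on every gate. This is possible because the gates are compact, disjoint and locally finite. Then take $h=\sum\varepsilon_k\rho_k$ with sufficiently small $\varepsilon_k>0$.

By (3.5), $\mathrm{id}+\tau Z$ is a proper local diffeomorphism of $M$, hence a covering map. It is homotopic to the identity, so it has one sheet.

For the last assertion, choose the $\rho_k$ on $\mathbb R^n$ and constant also on a small closed ball about $0$. There $h$ is a constant $h_0$. For all small $h_0$, (3.5) holds on this ball, and $|x+h_0Y(x)|<|x|$ for $x\ne0$. ∎

**Proposition 3.4 (Embedding in a flow).** *Let $f$ be a diffeomorphism of $M$ that is smoothly isotopic to the identity, and let $L$ be a height function with $L\circ f<L$. Then for every $t>0$ there is a twist $T$ with $f=Te^{-t}T^{-1}$.*

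*Proof.* Identify $M$ with $\mathbb S^{n-1}\times\mathbb R$ so that $L$ is the second coordinate. It suffices to conjugate $f$ to the shift $\nu(\omega,r)=(\omega,r-1)$ without exchanging the ends, since $(\omega,r)\mapsto e^{tr}\omega$ conjugates $\nu$ to $e^{-t}$.

Let $\Sigma=\{L=0\}$. The function $L-L\circ f$ has a positive lower bound on each compact set, so $L(f^j(x))\to\mp\infty$ as $j\to\pm\infty$. Thus the compact region $\Omega=\{L\le0\le L\circ f^{-1}\}$ between $\Sigma$ and $f(\Sigma)$ is a fundamental domain: every orbit meets $\Omega\setminus f(\Sigma)$ exactly once.

By isotopy extension, some compactly supported diffeomorphism $k$ agrees with $f\nu^{-1}$ near $\nu(\Sigma)$. Choose $\varepsilon>0$ with $\nu(\Sigma)\cup f(\Sigma)\subset\{L<-\varepsilon\}$. Conjugate $k$ by a diffeomorphism of the second factor that is the identity on $(-\infty,-\varepsilon]$ and moves the support of $k$ into $\{L<0\}$. Now $k=f\nu^{-1}$ near $\nu(\Sigma)$ and $k=\mathrm{id}$ near $\Sigma$. In particular, $k$ maps $\mathbb S^{n-1}\times[-1,0]$ onto $\Omega$.

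Set $T=f^jk\nu^{-j}$ on $\nu^j(\mathbb S^{n-1}\times[-1,0])$ for $j\in\mathbb Z$. Consecutive formulas agree near their common boundary. So $T$ is an end-preserving diffeomorphism with $T\nu=fT$. ∎

**Theorem 3.5 (Phase portraits).** *Let $n\ge3$ and $s\in(0,1)$.*

*(a) A smooth field $Y$ on $\mathbb R^n$ is smoothly equivalent to $H(s,\cdot)$, for some smooth $X$ with $0$ GAS and $DX(0)$ Hurwitz, if and only if $Y$ vanishes exactly at $0$ and $DY(0)$ is Hurwitz. In that case $X$ can be chosen globally smoothly conjugate to a linear field.*

*(b) A smooth field $Y$ on $M$ is equivalent to $H(s,\cdot)$, for some flow $\varphi^t=Te^{-t}T^{-1}$ with $T$ a twist, if and only if $Y$ has no zeros and has index $(-1)^n$.*

*Proof.* Necessity follows from Section 2. For sufficiency, put $t=s/(1-s)$.

(b) By Hopf's theorem, $-x$ is homotopic to $Y$. Proposition 3.1 gives a twist $g$ such that Proposition 3.2 applies with $X=g_*(-x)$ and $V_0=\log|g^{-1}(\cdot)|$. Propositions 3.3 and 3.4 then give a field $Z$, equivalent to $Y$, with $\mathrm{id}+Z=Te^{-t}T^{-1}$. For this flow, $H(s,\cdot)=Z/s$.

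(a) After a linear change of coordinates, $\langle Y(x),x\rangle\le-c|x|^2$ near $0$. Choose $Y_0$ equal to $Y$ on a small ball about $0$, with $\langle Y_0(x),x\rangle<0$ on $M$. Since $M$ deformation retracts onto the punctured ball, there is a homotopy of nowhere-zero fields from $Y_0$ to $Y$ that is stationary near $0$.

The final assertions of Propositions 3.1–3.3 now give a field $Z$, smoothly equivalent to $Y$, with $Z=h_0Y$ near $0$. The map $f=\mathrm{id}+Z$ is a diffeomorphism of $\mathbb R^n$. All its forward orbits converge to $0$, because $L\circ f<L$.

For small $h_0$ we have $Df(0)=I+h_0DY(0)=e^{tB}$ with $B$ real and Hurwitz. Let $\alpha_j\ne0$ be the eigenvalues of $DY(0)$. A resonance $1+h_0\alpha_i=\prod_j(1+h_0\alpha_j)^{m_j}$ is a polynomial equation in $h_0$ of degree $\sum m_j\ge2$. We choose $h_0$ outside the countable set of all such roots.

Sternberg's theorem gives a local diffeomorphism $T_0$ with $T_0e^{tB}=fT_0$ near $0$. Both $f$ and $e^{tB}$ are diffeomorphisms of $\mathbb R^n$ with a globally attracting sink. Hence $T:=f^{-j}T_0e^{jtB}$, which on each compact set is independent of large $j$, is a diffeomorphism of $\mathbb R^n$ with $Te^{tB}=fT$. The field $X=T_*(Bx)$ has time-$t$ map $f$. ∎

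**Example 3.6 (Smooth systems).** Let $n\ge3$ and let $Y$ be any nowhere-zero smooth field on $M$ of index $(-1)^n$. By Hopf's theorem, we can alter $Y$ inside an arbitrarily small ball about $0$, without creating zeros in $M$, so that it equals $-x$ near $0$. By (a), the whole phase portrait of $Y$ outside that ball appears in $H(\frac12,\cdot)$, for a field $X$ that is linear in suitable smooth coordinates. In those linear coordinates, (1.1) would be GAS throughout. ∘

**Example 3.7 (A global source).** For even $n\ge4$, part (b) applies to $Y(x)=x$. The conclusion also holds for $n=2$. Indeed, the spiral sink $-x+Jx$, with $J$ the rotation by $\pi/2$, is nowhere opposite to $Y$, and Propositions 3.2–3.4 hold in the plane. So in every even dimension, $H(\frac12,\cdot)$ is equivalent to $\dot x=x$ for a suitably twisted copy of $\dot x=-x$. ∘

## 4 The set of stable parameters

For a smooth $X$ under which $0$ is GAS, let $\mathcal S(X)$ be the set of $s\in[0,1]$ such that $0$ is GAS under $H(s,\cdot)$. By (2.1), a convex strict Lyapunov function forces $\mathcal S(X)=[0,1]$. Strictness cannot be dropped.

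**Theorem 4.1 (Stable parameters).** *Let $n\ge3$. A set $S\subseteq[0,1]$ equals $\mathcal S(X)$ for some smooth GAS field $X$ on $\mathbb R^n$ if and only if $S$ is a $G_\delta$ set containing $0$ and $1$. The field can be chosen such that $X=-x$ near $0$ and some norm is nonincreasing along its trajectories.*

*Proof.* We first prove necessity. We then build an annulus that detects a given compact set of times, and combine countably many of these annuli.

(i) Let $\psi$ be the local flow of a smooth field vanishing at $0$. Then $0$ is GAS if and only if, for every integer $k\ge1$, there is $\ell>0$ such that $\psi^\tau(x)$ exists and $|\psi^\tau(x)|<1/k$ for all $|x|\le k$ and $\tau\in[\ell,2\ell]$. One direction is uniform attraction. For the other, iteration extends the bound to all $\tau\ge\ell$, and continuity on $[0,\ell]$ gives stability. For each $k$, this condition on $H(s,\cdot)$ is open in $s\in(0,1)$. So $\mathcal S(X)$ is a $G_\delta$ set.

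(ii) Let $K\subset(0,\infty)$ be compact, say $K\subset[3b,\ell]$ with $0<3b<\ell$. Choose a smooth $\kappa:[0,\ell]\to[0,\infty)$ with zero set $\{0\}\cup K$ and with $\kappa'>0$ on $[0,2b]$. Scale it so that $\kappa,|\kappa'|\le\varepsilon<\min(1,b/2)$. Put $\gamma(u)=1+\kappa(u)+iu\in\mathbb C$. For $u\ge0$, $t>0$ and $u+t\le\ell$, let
$$G(u,t):=\langle\gamma(u+t)-\gamma(u),\gamma(u)\rangle=\big(\kappa(u+t)-\kappa(u)\big)\big(1+\kappa(u)\big)+tu .$$
We claim that
$$G(u,t)=0\iff u=0\text{ and }t\in K.\tag{4.1}$$
Indeed, $G(0,t)=\kappa(t)$. Let $u>0$. If $u+t\le2b$, both terms are positive. Otherwise the first term is at least $-2\varepsilon\min(u,t)$, while the second is at least $b\min(u,t)$.

Similarly, $\langle\gamma',\gamma\rangle=\kappa'(1+\kappa)+u>0$. So $(\alpha,u)\mapsto e^{i\alpha}\gamma(u)$ parametrizes a closed annulus, on which the field $\partial_u$ strictly increases the modulus.

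(iii) Write $\{s/(1-s):s\in[0,1]\setminus S\}=\bigcup_jK_j$ with $K_j\subset(0,\infty)$ compact, and apply (ii) to each $K_j$. Use coordinates $(\zeta,w)\in\mathbb C\times\mathbb R^{n-2}$. Take a norm $N$, smooth on $M$, whose unit sphere has a flat face, so that $N=w_1$ on an open cone about the positive $w_1$-axis.

Place the $j$-th annulus $A_j$ inside this cone, in the plane $w=(c_j,0,\dots,0)$, with $c_j\uparrow\infty$. Extend its field $\partial_u$ to a smooth field $E_j$ with zero $w$-component. We take the supports of the $E_j$ compact, disjoint, locally finite and inside the cone. Let $\mu:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $0$, with zero set $\bigcup A_j$. Define
$$X=-\mu(x)x+\sum_jE_j,\qquad\text{so that}\qquad XN=-\mu N .$$
No $A_j$ contains a complete orbit, so $0$ is GAS by LaSalle's principle.

If $t\in K_j$, then $Z_t(\zeta,w)=(it\zeta,0)$ on the inner boundary circle of $A_j$. This circle is a periodic orbit, so $0$ is not GAS under $Z_t$.

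Conversely, (2.1) gives $Z_tN\le0$ on $M$. Hence $0$ is Lyapunov stable under $Z_t$, and forward orbits are bounded. Equality $Z_tN(x)=0$ forces $\varphi^{[0,t]}(x)$ to lie in one $A_j$. If $0$ is not GAS, some $\omega$-limit set of $Z_t$ lies in a positive level set of $N$, and so consists of such points $x$, for a single $j$. At a point of this compact invariant set where $|\zeta|$ is largest, we have $0=Z_t(|\zeta|^2/2)=G_j(u,t)$. By (4.1), $t\in K_j$. ∎

For instance, there is a smooth field on $\mathbb R^3$ for which $H(s,\cdot)$, $0<s<1$, is GAS exactly when $s$ is irrational.

## 5 A view from other formulas

One might try to repair (1.1) by averaging over $t$, by choosing $t$ depending on the state, or by replacing chords with other curves. Such attempts share the following structure, as long as they single out no direction in space.

A *trajectory rule* assigns a vector $\mathcal R(s,\gamma)\in\mathbb R^n$ to each $s\in[0,1]$ and each forward trajectory $\gamma:[0,\infty)\to\mathbb R^n$ of a smooth field under which $0$ is GAS. We require that $\mathcal R$ is continuous in $s$ and that
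$$\mathcal R(0,\gamma)=\gamma'(0),\qquad\mathcal R(1,\gamma)=-\gamma(0),\qquad\mathcal R(s,O\gamma)=O\mathcal R(s,\gamma)\quad\forall O\in SO(n).$$
No regularity in $\gamma$ is assumed. The rule turns $X$ into the family of fields $x\mapsto\mathcal R(s,\varphi^{(\cdot)}(x))$, and (1.1) is an example.

**Theorem 5.1 (No trajectory rule preserves stability).** *Let $n\ge3$ and let $\mathcal R$ be a trajectory rule. Then there are $s\in(0,1)$ and a compactly supported diffeomorphism $T$ of $M$ such that, for $X=T_*(-x)$, the field $x\mapsto\mathcal R(s,\varphi^{(\cdot)}(x))$ has a periodic orbit or a circle of equilibria.*

*Proof.* We construct one trajectory, show that whole circles of its rotated copies fit into a single system, and then choose the circle according to $\mathcal R$.

(i) Take a smooth curve $\gamma=\rho\,(\cos\beta\,e_1+\sin\beta\,e_2)$ with $\rho>0$ and $|\beta|\le\pi/8$, such that:

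- $\rho'>0$ on $[0,1)$ and $\rho'<0$ on $(1,\infty)$;
- $\rho(2-t)=\rho(t)$, $\beta(2-t)=-\beta(t)$ and $\beta'(t)>0$ on $[0,2]$;
- $\gamma(t)=e^{-t}p$ for $t\ge t_0$, for some $t_0$ and $p$.

Two points $\gamma(t),\gamma(t')$ with $t\ne t'$ and equal norm differ by a nonzero multiple of $e_2$. The vector $\gamma'(1)$ is also such a multiple. The point $x_0=\gamma(0)$ satisfies $\langle x_0,e_2\rangle\ne0$.

(ii) Call a $2$-dimensional subspace $\Pi$ *admissible* if $e_2\notin\Pi$ and no $\gamma(t)$ is orthogonal to $\Pi$. Let $O_\alpha$ be the rotations in such a $\Pi$ that fix $\Pi^\perp$. They preserve norms and move points by vectors in $\Pi$. By (i), the map $(\alpha,t)\mapsto O_\alpha\gamma(t)$ is therefore a proper embedding of $\mathbb S^1\times[0,\infty)$ in $M$.

The embeddings $(\alpha,t)\mapsto e^\tau O_\alpha\gamma(t+\tau)$, $\tau\in[0,t_0]$, are stationary for $t\ge t_0$ and end at $e^{-t}O_\alpha p$. Isotopy extension gives a compactly supported $T$ with $T(e^{-t}O_\alpha p)=O_\alpha\gamma(t)$. So every $O_\alpha\gamma$ is a trajectory of $T_*(-x)$. Since $\operatorname{span}(e_1,e_3)$ is admissible, $\mathcal R(s,\gamma)$ is defined.

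(iii) The function $s\mapsto\langle\mathcal R(s,\gamma),x_0\rangle$ is positive at $0$ and negative at $1$. Choose $s$ with $v:=\mathcal R(s,\gamma)\perp x_0$, and a unit vector $v_0\perp x_0$ with $v\in\mathbb Rv_0$. Then $v_0$ is not parallel to $e_2$.

As $\dim v_0^\perp\ge2$, there is $w\in v_0^\perp$, arbitrarily close to $x_0$, such that $\Pi=\operatorname{span}(v_0,w)$ does not contain $e_2$. The angle between $x_0$ and any $\gamma(t)$ is at most $\pi/4$, so $\Pi$ is admissible.

The projection of $x_0$ to $\Pi$ is a nonzero multiple of $w$. Hence the circle $\alpha\mapsto O_\alpha x_0$ is tangent to $v_0$ at $x_0$. For the field $X$ from (ii), the rule gives the vector $O_\alpha v$ at $O_\alpha x_0$. The circle is a periodic orbit if $v\ne0$, and consists of equilibria otherwise. ∎

The field $X$ above equals $-x$ near $0$. So $X((1-s)x)/(1-s)$, extended by $-x$ at $s=1$, is a stability-preserving homotopy for it. This formula is rotation-equivariant, but it evaluates $X$ away from the trajectory of $x$.

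## 6 Conclusion and future work

For $n\ge3$, the homotopy (1.1) constrains the phase portraits of twisted flows only through the absence of new zeros and the index. For smooth hyperbolic systems it additionally keeps the origin a hyperbolic sink. Two cases are not settled here.

The flows in Theorem 3.5(b) are smooth on $M$ and continuous at $0$, but we do not control their generators near $0$. For smooth non-hyperbolic $X$, Example 2.1 shows that repellers occur, without describing all possible germs.

Open problem 1: *decide whether the flow in Theorem 3.5(b) can be generated by a vector field that is smooth, or at least continuous, at $0$.*

In the plane, our construction applies to fields that are nowhere opposite to some field decreasing a height function.

Open problem 2: *determine all phase portraits that occur along (1.1) for $n=2$.*

## Bibliography

[Cor07] J.-M. Coron. *Control and Nonlinearity*. AMS, 2007.

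[Gro86] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[GSW99] L. Grüne, E. D. Sontag and F. R. Wirth. "Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes". *Syst. Control Lett.* 38 (1999), 127–134.

[Hir76] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[Jon26a] W. Jongeneel. "Asymptotic stability equals exponential stability—while you twist your eyes". *Syst. Control Lett.* 208 (2026), 106324. arXiv:2411.03277.

[Jon26b] W. Jongeneel. "On global Lyapunov functions being Morse". arXiv:2610.05626 (2026).

[JS24] W. Jongeneel and R. Schwan. "On continuation and convex Lyapunov functions". *IEEE Trans. Automat. Contr.* 69 (2024), 6895–6906.

[KS25] M. D. Kvalheim and E. D. Sontag. "Global linearization of asymptotically stable systems without hyperbolicity". *Syst. Control Lett.* 203 (2025), 106163.

[Kus84] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

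[Kva25] M. D. Kvalheim. "Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions". arXiv:2503.10828 (2025).

[KZ84] M. A. Krasnosel'skiĭ and P. P. Zabreĭko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[Son98] E. D. Sontag. *Mathematical Control Theory*. 2nd ed. Springer, 1998.

[Ste57] S. Sternberg. "Local contractions and a theorem of Poincaré". *Amer. J. Math.* 79 (1957), 809–824.

[Wil66] F. W. Wilson. "On the minimal sets of non-singular vector fields". *Ann. Math.* 84 (1966), 529–536.

[WZ65] E. Wong and M. Zakai. "On the convergence of ordinary integrals to stochastic integrals". *Ann. Math. Statist.* 36 (1965), 1560–1564.
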